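# Counterfeiting Sequential Bias: Sharp Limits for Service Systems with a Random Number of Jobs

Claude

*Autonomous unpublished manuscript*

## Abstract

Lag effects measure how one decision in a service system changes the next, using panels that contain a random number $K$ of jobs. We ask how much of a measured lag effect can be produced by a hidden panel type that shifts the decisions and also influences, without restriction, when the panel ends. For panels of about $m$ jobs, the resulting bias can be positive of order $(\log m)/m$, but negative only of order $1/m^2$. The lower bound allows genuine dependence on the whole history, and its constant is sharp in additive models. We then determine exactly which two-state Markov chains, observed for an independent geometric time, can be reproduced in law by decision-makers with no memory. For balanced decisions and a small stopping probability $\delta$, the reproducible lag effects run from about $-\delta^2/8$ to about $\delta^2$. A moment inequality that is valid under every stopping rule comes within a factor of four of the negative threshold.

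## 1 Introduction

Physicians, judges and loan officers decide on one job after another, and each decision may influence the next. David, Cochran and Zayas-Cabán (2023) call this influence *sequential bias* and measure it by lag effects. Their framework lets the number of jobs in a panel, such as a shift, be random and respond to the decisions. A lag effect therefore conditions on the existence of the future job. Their causal model excludes hidden causes shared by the jobs in a panel, which they note as a limitation.

With panels of fixed length, the consequence of such a cause is familiar. Some decision-makers say yes more often than others, so a yes predicts another yes, and the measured effect is too high. Negative effects, such as the gambler's fallacy reported by Chen, Moskowitz and Shue (2016), cannot be explained in this way.

A random number of jobs breaks this argument. Suppose lenient decision-makers tend to end a shift on a yes and strict ones on a no. Among shifts that continue, a yes can then be evidence of strictness. This raises our question: *how much sequential bias can be counterfeited by the way panels end?*

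The stopping rule may depend on the hidden type and on the entire history. In panels of about $m$ jobs it removes a fraction of order $1/m$ at a typical step. An analysis of each step in isolation thus allows a spurious effect of order $1/m$ in either direction.

We show that the negative direction is far more constrained. Stopping can select on the type only if the type is still uncertain, and that uncertainty has already contributed a positive bias at every earlier job. Balancing the two contributions gives a lower bound of order $1/m^2$ (Theorem 1), which is asymptotically attained (Theorem 2). The same idea gives a test that needs no model for the stopping rule (Theorem 3).

We then ask when the entire law of the data can be counterfeited. For two-state Markov chains with geometric panel lengths we find a necessary and sufficient condition in closed form (Theorem 4). The absence of sequential bias turns out to be unidentified even when panels are unbounded and their length is independent of the decisions in the observed data.

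Section 2 reviews related work and Section 3 gives the model. Section 4 bounds the bias and Section 5 treats identification. Section 6 illustrates the magnitudes and Section 7 concludes. Longer proofs are in the Appendix.

## 2 Literature Review

### 2.1 State Dependence and Heterogeneity

Separating true dependence from hidden heterogeneity is a classical problem (Heckman 1981). Chamberlain (1985) identifies first-order dependence in a logit model from four binary observations per panel. Centering within panels removes heterogeneity but creates a negative bias of order $1/m$ (Nickell 1981; Miller and Sanjurjo 2018). These results take the panel length as given. For fixed length, our lower bound reduces to the classical fact that heterogeneity biases upward.

### 2.2 Feedback and Attrition

Trimming bounds (Horowitz and Manski 1995; Lee 2009) allow an error proportional to the fraction removed, which here gives order $1/m$. Czarnowske and Stammann (2026) remove the leading bias of fixed effects estimators when selection responds to past outcomes. Their conditions exclude absorbing attrition of this kind at a constant hazard (their Remark 3.2).

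The closest work is by Bonhomme, Dano and Graham (2023), who let a covariate respond arbitrarily to the type and the past. They prove that point identification generally fails. Following Honoré and Tamer (2006), they describe the identified set by a linear program, and they find numerically that it shrinks quickly with the horizon. Their later paper (2025) characterizes the moment equalities that survive such feedback. Stopping is an absorbing form of feedback, and our inequalities (8) are an infinite-horizon analogue of their program. To our knowledge, neither a closed-form solution nor a one-sided bound of order $1/m^2$ was previously available.

### 2.3 Exchangeability and Optional Stopping

Ramdas, Ruf, Larsson and Koolen (2022) test exchangeability against Markov alternatives with processes whose mean is at most one at every stopping time. They establish power along one growing sequence. We observe many stopped sequences, each with its own type, and find which Markov alternatives are then indistinguishable from the null.

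## 3 Causal Framework

### 3.1 Notation

We use the setting of David et al. (2023), with the next decision as the outcome.

- $K\ge1$ is the number of jobs in a panel, and $\mathbb E[K]<\infty$.
- Job $k$ has characteristics $X_k$ and decision $A_k\in\{0,1\}$. Both take an irrelevant mark when $k>K$.
- $H_k=(X_{1:k},A_{1:k})$ and $R_k=(H_{k-1},X_k,X_{k+1})$.
- $\mathcal F_k=\sigma(H_{k-1},X_k)$, which contains the event $\{K\ge k\}$.
- $\mathcal F_k^+$ adds $A_k$ and the event $\{K>k\}$, so that $\mathcal F_k\subseteq\mathcal F_k^+\subseteq\mathcal F_{k+1}$.
- $\mathbb E[Z;B]$ means $\mathbb E[Z\mathbf 1_B]$, and $0/0=0$.

### 3.2 Causal Model

Each panel has a hidden type $U$ taking values in a bounded interval.

**Assumption 1 (Causal model).** Given $K\ge k$:

1. The decision $A_k$ is generated by the kernel $\mathbb P(A_k=1\mid U,\mathcal F_k)=\pi_k(U;H_{k-1},X_k)$.
2. For $k\ge2$, the characteristics $X_k$ are independent of $U$ given $H_{k-1}$.

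Characteristics such as congestion may thus respond to earlier decisions. *The probability of stopping after job $k$ is an arbitrary function of $(U,H_k)$.*

**Definition 1 (Classes of systems).** A system is

- *monotone with ratio $\kappa$* if, for some $\lambda>0$, all difference quotients of all the maps $u\mapsto\pi_k(u;\cdot)$ lie in $[\lambda,\kappa\lambda]$;
- *additive* if $\pi_k(u;\cdot)=u+g_k(\cdot)$ for some functions $g_k$;
- *memoryless* if jobs have no characteristics and $\pi_k(u;\cdot)=u\in[0,1]$.

Each class contains the next. The first includes logit and probit models with a hidden intercept and a bounded index. The first two allow genuine sequential bias at every lag.

### 3.3 Lag Effect

Write $\pi_{k+1}(u;a,R_k)$ for the next kernel with $A_k$ set to $a$. The observed lag contrast and the causal lag effect are
$$
\begin{aligned}
\zeta_k&=\mathbb E[A_{k+1}\mid A_k=1,R_k,K>k]-\mathbb E[A_{k+1}\mid A_k=0,R_k,K>k],\\
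\tau_k&=\mathbb E[\pi_{k+1}(U;1,R_k)-\pi_{k+1}(U;0,R_k)\mid A_k=1,R_k,K>k].
\end{aligned}
$$
Thus $\tau_k$ is the direct effect of the current decision, averaged over the types that chose $A_k=1$. In an additive system it is the same for every type.

Let $\omega_k=\omega_k(R_k)\ge0$ be weights. We assume positivity, $0<\mathbb P(A_k=1\mid R_k,K>k)<1$, wherever $\omega_k>0$.

**Definition 2 (Pooled effects).** With $\mathbb G=\mathbb E\sum_{k<K}\omega_k\in(0,\infty)$, let
$$
\beta_\infty=\mathbb G^{-1}\,\mathbb E\sum_{k<K}\omega_k\zeta_k,\qquad 
\beta_*=\mathbb G^{-1}\,\mathbb E\sum_{k<K}\omega_k\tau_k .
$$

Consider the estimator of David et al. (2023) with a constant effect model, a correct denominator propensity and numerator propensity $q_k$. Under their regularity conditions, the proof of their Theorem 3 shows that its limit is $\beta_\infty$ with $\omega_k=q_k(1-q_k)$. Its bias is therefore $\beta_\infty-\beta_*$.

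Let $r_k=\mathbb P(A_k=1\mid\mathcal F_k,K>k)$, with $r_k=1/2$ where continuation is impossible. We call $\omega_k=r_k(1-r_k)$ the *overlap weights*. For general weights, choose any $\mathcal F_k$-measurable $w_k\ge0$ such that
$$
w_k\,r_k(1-r_k)=\mathbb E[\omega_k\mid\mathcal F_k,K>k]\quad\text{on }\{K>k\}.
$$
Put $W_K=\sum_{k\le K}w_k$ and assume $\mathbb E[W_K]<\infty$. For overlap weights we may take $w_k=1$.

**Lemma 1 (Bias formula).** *Let $\Lambda_{k,a}$ be the law of $U$ given $\mathcal F_k$, $A_k=a$ and $K>k$. Wherever $\omega_k>0$,*
$$
\zeta_k-\tau_k=\int\pi_{k+1}(u;0,R_k)\,(\Lambda_{k,1}-\Lambda_{k,0})(du).
$$

**Proof.** By Assumption 1, further conditioning on $X_{k+1}$ does not change $\Lambda_{k,a}$. Hence $\mathbb E[A_{k+1}\mid A_k=a,R_k,K>k]=\int\pi_{k+1}(u;a,R_k)\Lambda_{k,a}(du)$, and $\tau_k$ is an integral against $\Lambda_{k,1}$. Subtracting gives the formula. ∎

## 4 Bias

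### 4.1 Lower Bound

**Theorem 1 (Lower bound).** *The following hold for every stopping rule.*

*(a) In an additive system,*
$$
\mathbb G(\beta_\infty-\beta_*)\ \ge\ -\frac14\,\mathbb E\left[\frac{w_K^2(A_K-r_K)^2}{W_K}\right].\tag{1}
$$
*In particular, overlap weights give $\mathbb G(\beta_\infty-\beta_*)\ge-\tfrac14\mathbb E[1/K]$.*

*(b) In a monotone system with ratio $\kappa$, overlap weights give $\mathbb G(\beta_\infty-\beta_*)\ge-16\kappa^2\,\mathbb E[1/K]$.*

**Proof.** We prove (a) here and (b) in Appendix A. Let
$$
\mu_k=\mathbb E[U\mid\mathcal F_k],\qquad v_k=\operatorname{Var}(U\mid\mathcal F_k),\qquad d_k=\mathbb E[U\mid\mathcal F_k^+]-\mu_k .
$$
By Lemma 1, $\zeta_k-\tau_k$ is the difference between the means of $\Lambda_{k,1}$ and $\Lambda_{k,0}$. This difference is $\mathcal F_k$-measurable, and multiplying it by $r_k(1-r_k)$ gives $\operatorname{Cov}(A_k,U\mid\mathcal F_k,K>k)$. Hence
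$$
\mathbb G(\beta_\infty-\beta_*)=\sum_k\mathbb E[w_k(A_k-r_k)(U-\mu_k);K>k].
$$
Write $\mathbf 1_{\{K>k\}}=\mathbf 1_{\{K\ge k\}}-\mathbf 1_{\{K=k\}}$. In the first part we may replace $A_k$ by $U+g_k$, which leaves $\mathbb E[w_kv_k;K\ge k]$. In the second we condition on $\mathcal F_k^+$. The sums converge absolutely because $\mathbb E[W_K]<\infty$, so
$$
\mathbb G(\beta_\infty-\beta_*)=V-\mathbb E[w_K(A_K-r_K)d_K],\qquad V=\mathbb E\sum_{k\le K}w_kv_k.\tag{2}
$$
The $d_j$ are distinct increments of the bounded martingale $\mathbb E[U\mid\cdot\,]$ along $\mathcal F_1\subseteq\mathcal F_1^+\subseteq\mathcal F_2\subseteq\cdots$. Therefore $v_k\ge\mathbb E[\sum_{j\ge k}d_j^2\mid\mathcal F_k]$. Keeping only the term $j=K$ gives
$$
V\ \ge\ \mathbb E\sum_{k\le K}w_k\sum_{j\ge k}d_j^2\ \ge\ \mathbb E[W_Kd_K^2].\tag{3}
$$
Insert (3) in (2) and use $Wd^2-yd\ge-y^2/(4W)$. ∎

The right side of (1) depends only on the observed law. If $K$ is constant, we may take $w_K=0$ and recover the classical bound of zero.

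To see the order of magnitude, consider an additive system with $r_k(1-r_k)\ge\varepsilon$. Overlap weights give
$$
\beta_\infty-\beta_*\ge-\frac{\mathbb E[1/K]}{4\varepsilon\,\mathbb E[K-1]},
$$
which is of order $1/m^2$ when $K$ is of order $m$. Very short panels can inflate $\mathbb E[1/K]$. The choice $w_k=k$ avoids this and gives the bound $-1/(\varepsilon\,\mathbb E[K(K-1)])$ for every law of $K$.

### 4.2 Sharpness

The habit described in the Introduction is asymptotically the worst case. Let $\xi$ have a continuous distribution function and take values in $[1,C]$. Let $S=\pm1$ be an independent fair sign. Define a memoryless system by
$$
J=\lceil m\xi\rceil,\qquad U=\frac12+\frac{S}{4J},\qquad K=\min\{k\ge J:2A_k-1=S\}.\tag{4}
$$
The type determines $(J,S)$, so this is an admissible stopping rule.

**Theorem 2 (Sharpness).** *In system (4), use overlap weights with $w_k=1$. Then $\beta_*=0$, and the ratio of the two sides of (1) tends to one as $m\to\infty$. Moreover,*
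$$
m^2\beta_\infty\longrightarrow-\frac{\mathbb E[1/\xi]}{4\,\mathbb E[\xi]}.
$$

The proof is in Appendix B. For comparison, the largest positive bias has a different order, and stopping does not raise its leading term.

**Proposition 1 (Upper bound).** *Let $D=\frac14\mathbb E[1+\log K]$. A memoryless system with overlap weights satisfies*
$$
\mathbb G\beta_\infty\le D+\sqrt{D\,\mathbb E[1/K]}.
$$
*There are memoryless systems with $K=m$ and $\mathbb G\beta_\infty\sim\frac14\log m$.*

**Proof.** By (2), (3) and Cauchy–Schwarz, $\mathbb G\beta_\infty\le V+\sqrt{V\,\mathbb E[1/K]}$. We bound $V$ with the forecaster of Vovk (2001) and Azoury and Warmuth (2001). Put $y_k=A_k-\frac12$, $x=U-\frac12$, $s_k=\sum_{j\le k}y_j$ and $c_k=s_{k-1}/k$. Expanding $s_k^2$ shows that
$$
c_k^2-2c_ky_k+\frac{s_k^2}{k}-\frac{s_{k-1}^2}{k-1}\le\frac1{4k}.
$$
Summing over $k\le K$ and using $2xs_K-Kx^2\le s_K^2/K$ gives
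$$
\sum_{k\le K}\{(y_k-c_k)^2-(y_k-x)^2\}\le\tfrac14(1+\log K).
$$
The left side has mean $\mathbb E\sum_{k\le K}(x-c_k)^2\ge V$. Hence $V\le D$.

Now take $K=m$ and $U\sim\mathrm{Beta}(\alpha,\alpha)$. Then $\mathbb E[v_k]=\mathbb E[U(1-U)]/(2\alpha+k-1)$ and, for $k<m$, $\mathbb E[r_k(1-r_k)]=\mathbb E[U(1-U)]+\mathbb E[v_k]$. With $\Sigma=\sum_{k<m}(2\alpha+k-1)^{-1}$, this gives
$$
\mathbb G\beta_\infty=\frac{\alpha\,\Sigma}{4\alpha+2},\qquad\beta_\infty=\frac{\Sigma}{m-1+\Sigma}.\tag{5}
$$
Choose $\alpha=\log m$. ∎

### 4.3 Testing

Estimating $\beta_\infty$ requires a propensity model for the full history. The next inequality does not, and it covers every lag.

**Theorem 3 (Moment inequality).** *Fix $\ell\ge1$. Let $c_k\in[0,1]$ and $w_k\ge0$ be any $\mathcal F_k$-measurable variables with $\mathbb E[W_K]<\infty$. Define the observable quadratic*
$$
Q(u)=\sum_{k\le K}w_k(u-c_k)^2-\sum_{(K-\ell)_+<k\le K}w_k(A_k-c_k)(u-c_k).
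$$
*Every memoryless system satisfies $\mathbb E[\Psi]\ge0$, where*
$$
\Psi=\sum_{k\le K-\ell}w_k(A_k-c_k)(A_{k+\ell}-c_k)-\min_{0\le u\le1}Q(u).
$$

**Proof.** In the expectation of the $k$th summand, replace $A_{k+\ell}$ by $U$. Then write $\mathbf 1_{\{K\ge k+\ell\}}=\mathbf 1_{\{K\ge k\}}-\mathbf 1_{\{k\le K<k+\ell\}}$ and replace $A_k$ by $U$ in the first part. This gives $\mathbb E[\Psi]=\mathbb E[Q(U)-\min Q]\ge0$. ∎

With iid panels and $0<\operatorname{Var}\Psi<\infty$, a one-sided $t$-test on $\Psi$ is asymptotically valid. The choice $\ell=1$, $c_k=\frac12$, $w_k=k$ has $\min Q\ge-K/(8(K+1))$, so every memoryless system satisfies
$$
\mathbb E\sum_{k<K}k\,(A_k-\tfrac12)(A_{k+1}-\tfrac12)\ \ge\ -\tfrac18.\tag{6}
$$

## 5 Identification

A counterfeit that matches one pooled effect might be exposed by another statistic. We now ask when no statistic can expose it.

For $a,b,\delta\in(0,1)$, let $\mathsf M(a,b,\delta)$ be the following law of $(K,A_{1:K})$. The decisions form a stationary Markov chain that moves from 0 to 1 with probability $a$ and from 1 to 0 with probability $b$. The length is independent of the chain, with $\mathbb P(K>k)=(1-\delta)^k$. This law arises from a system with no hidden type and causal lag effect
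$$\beta=1-a-b.$$

**Theorem 4 (Exact threshold).** *The law $\mathsf M(a,b,\delta)$ is also the observed law of a memoryless system if and only if*
$$
\begin{cases}
\displaystyle \beta\le\frac{\delta^2}{1-\delta}\cdot\frac{\min(a,b)}{\delta+\min(a,b)}&\text{when }\beta\ge0,\\[3mm]
\displaystyle 1-\delta\le\Big(1-\sqrt{|\beta|/a}\Big)\Big(1-\sqrt{|\beta|/b}\Big)&\text{when }\beta\le0.
\end{cases}\tag{7}
$$
*In that case two types suffice, and stopping need depend only on the type and the last two decisions.*

The proof is in Appendix C. Fix the stationary probability $p$ of a yes, so that $a=p(1-\beta)$ and $b=(1-p)(1-\beta)$. As $\delta\to0$, condition (7) becomes
$$
-\frac{p(1-p)}{(\sqrt p+\sqrt{1-p})^2}\,\delta^2\,(1+o(1))\ \le\ \beta\ \le\ \delta^2\,(1+o(1)).
$$
At $p=\frac12$, a tendency to repeat can be counterfeited up to eight times the size of a tendency to alternate.

Inside this range, any test that is consistent against the Markov chain also rejects a memoryless system with probability tending to one. Checking whether panel length is associated with the decisions gives no warning, because the observed stopping probability is constant.

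When $a=b$, the left side of (6) equals $\beta(1-\delta)/(4\delta^2)$. That single inequality therefore detects every $\beta<-\delta^2/(2(1-\delta))$. This is asymptotically within a factor of four of the exact threshold.

The order $\delta^2$ also holds for chains with longer memory.

**Proposition 2 (Higher lags).** *Replace the chain by a stationary binary chain of order $L$, with probability $p_z\in(0,1)$ of a yes in state $z\in\{0,1\}^L$. Let $t$ be the largest expected hitting time between two states, and suppose $\delta t<1$. If a memoryless system has this observed law, then*
$$
\max_{z,z'}|p_z-p_{z'}|\le\frac{t\,\delta^2}{1-\delta t}.
$$

This is also proved in Appendix C.

## 6 Illustration

David et al. (2023) study 27,831 emergency department encounters, about 40 per day. They estimate that routing one patient to a low-acuity area raises the probability of the same routing for the next patient by 2.0 percentage points. We do not have their data, and the following values only illustrate scale.

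Take 40 jobs per panel and $U\sim\mathrm{Beta}(16,16)$, which has standard deviation 0.087. Formula (5) gives a spurious effect of $+2.0$ points. In contrast, if $\mathbb E[1/K]\le1/30$ and $\mathbb G\ge6$, Theorem 1(a) limits the negative bias under overlap weights to $0.14$ points for every stopping rule. At this scale, an additive hidden type could account for an effect of $+2$ points but not for one of $-2$ points.

## 7 Conclusion

A random number of jobs lets hidden heterogeneity imitate sequential bias of either sign, sometimes perfectly. The negative bias is at most of order $1/m^2$. With geometric panel lengths, the same order limits any perfect imitation of a fixed-order Markov effect. A negative lag effect beyond the bound in Theorem 1 is thus evidence of a causal effect without any assumption on why panels end.

These conclusions have limits. The type is scalar and constant within a panel. Theorem 1 assumes that it does not directly affect later characteristics, and it concerns contrasts that adjust for the full history. The constant in Theorem 1(b) is not claimed to be sharp. For chains of order above one, we give only a necessary condition.

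# Appendix

## A Proof of the Monotone Bound (Theorem 1(b))

We keep $\mu_k$ and $v_k$ from part (a). Let $V_k=\mathbb E[v_k;K\ge k]$ and $V=\sum_kV_k$. The sequence $V_k$ is nonincreasing, since $\mathbb E[v_{k+1}\mid\mathcal F_k]\le v_k$.

**Step 1: Decompose the bias.** For fixed $u$, let $\phi_k(u)=\mathbb E[\pi_{k+1}(u;0,R_k)\mid\mathcal F_k,K>k]$. Set $\phi_k(u)=\lambda u$ where continuation is impossible. The function $\phi_k$ is $\mathcal F_k$-measurable and has difference quotients in $[\lambda,\kappa\lambda]$.

Put $Z_k=\phi_k(U)-\mathbb E[\phi_k(U)\mid\mathcal F_k]$ and $e_k=\mathbb E[Z_k\mid\mathcal F_k^+]$. Averaging Lemma 1 over $X_{k+1}$ and arguing as for (2) gives
$$
\begin{aligned}
\mathbb G(\beta_\infty-\beta_*)&=\sum_k\mathbb E[(A_k-r_k)Z_k;K>k]\\
&=\mathbb E\sum_{k\le K}\operatorname{Cov}(\pi_k(U;\cdot),\phi_k(U)\mid\mathcal F_k)-\mathbb E[(A_K-r_K)e_K].
\end{aligned}
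$$
For an independent copy $U'$ of $U$, we have $2\operatorname{Cov}(f(U),g(U))=\mathbb E[(f(U)-f(U'))(g(U)-g(U'))]$. Applied conditionally, this shows that each covariance above is at least $\lambda^2v_k$. Hence
$$
\mathbb G(\beta_\infty-\beta_*)\ge\lambda^2V-\mathbb E|e_K|.
$$

**Step 2: Control the last increment.** Let $M_n$ be the supremum of the martingale $\mathbb E[\,|U-\mu_n|\mid\cdot\,]$ along $\mathcal F_n\subseteq\mathcal F_n^+\subseteq\cdots$. Doob's inequality gives $\mathbb E[M_n^2;K\ge n]\le4V_n$.

For $k\ge n$, the variable $\phi_k(\mu_n)$ is $\mathcal F_k$-measurable and $|\phi_k(U)-\phi_k(\mu_n)|\le\kappa\lambda|U-\mu_n|$. Therefore $|e_k|\le2\kappa\lambda M_n$. Splitting according to $2^j\le K<2^{j+1}$,
$$
\mathbb E[Ke_K^2]\le32\kappa^2\lambda^2\sum_{j\ge0}2^jV_{2^j}\le64\kappa^2\lambda^2V,
$$
where the last inequality uses the monotonicity of $V_k$.

**Step 3: Combine.** By Cauchy–Schwarz,
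$$
\mathbb G(\beta_\infty-\beta_*)\ge\lambda^2V-8\kappa\lambda\sqrt{V\,\mathbb E[1/K]}\ge-16\kappa^2\,\mathbb E[1/K].\qquad∎
$$

## B Proof of Sharpness (Theorem 2)

Extend the decisions to an infinite sequence that is iid given $U$. From job $J$ onward, each decision ends the panel with probability at least $\frac12$. Hence $0\le\mathbb E[K-J\mid J]\le1$, and $K/m\to\xi$ in mean. Since the kernels ignore the history, $\beta_*=0$.

**Step 1: Bound the bias from above.** Let $x=U-\frac12$ and $\bar x_k=\mathbb E[x\mid\mathcal F_k,K>k]$, with $\bar x_k=0$ where continuation is impossible. Both are at most $1/(4m)$ in absolute value. Centering each covariance in its second argument gives
$$
\mathbb G\beta_\infty=\mathbb E\sum_{k<K}(A_k-\tfrac12)(x-\bar x_k).
$$
Adding and subtracting the term $k=K$ as in (2), we obtain
$$
\mathbb E\sum_{k<K}(A_k-\tfrac12)x=\mathbb E[Kx^2-(A_K-\tfrac12)x]=\mathbb E\Big[\frac K{16J^2}-\frac1{8J}\Big].
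$$
Writing $A_k-\frac12=(A_k-U)+x$, we also obtain
$$
\mathbb E\sum_{k<K}(A_k-\tfrac12)\bar x_k=\mathbb E\sum_{k<K}\bar x_k^2-\mathbb E[(A_K-U)\bar x_K]\ge-\mathbb E|\bar x_K|.
$$
Therefore
$$
m\,\mathbb G\beta_\infty\le-\tfrac1{16}\mathbb E[1/\xi]+m\,\mathbb E|\bar x_K|+o(1).
$$

**Step 2: Show that typical histories reveal little about $S$.** Fix $\varepsilon>0$ and let $n=\lfloor\sqrt m\rfloor$. Call a word $h$ of length $k-1\ge n$ *good* if

- $\mathbb P(J>k)\ge\varepsilon$, which forces $k\le Cm$;
- $|\sum_{i<k}(2h_i-1)|\le m^{2/3}$;
- its last $n$ letters include both values.

With probability $1-o(1)$, the last two properties hold for $A_{1:k-1}$ simultaneously for all $n<k\le Cm$. The second follows from Kolmogorov's inequality, since the total drift is $O(1)$. The third follows from the union bound $2Cm(3/4)^n$.

Also $\mathbb P(J>k)=\bar F(k/m)$, where $\bar F$ is the continuous survival function of $\xi$, and $\bar F(\xi)$ is uniform. Hence $A_{1:K-1}$ is good with probability at least $1-\varepsilon-o(1)$.

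For a good word $h$ and either letter $j$, taking logarithms gives
$$
\mathbb P(A_{1:k}=hj\mid J,S)=2^{-k}\big(1+O(m^{-1/3})\big)
$$
uniformly. On this word, every type with $J>k$ continues past job $k$, and every type with $J\le k-n$ has already stopped. The remaining types have prior mass $o(1)$, uniformly in $k$.

It follows that the law of $(J,S,A_k)$ given $A_{1:k-1}=h$ and $K>k$ is within $o(1)$, in total variation, of a product law in which $S$ and $A_k$ are fair. Thus $r_k=\frac12+o(1)$ and $m\bar x_k=o(1)$, uniformly over good words.

**Step 3: Pass to the limit.** Since $\varepsilon$ is arbitrary, bounded convergence gives
$$
m\,\mathbb E|\bar x_K|\to0,\qquad m\,\mathbb E\big[(A_K-r_K)^2/K\big]\to\tfrac14\mathbb E[1/\xi].
$$
By Step 1 and Theorem 1, both sides of (1), multiplied by $m$, tend to $-\frac1{16}\mathbb E[1/\xi]$.

The indices with $k\le n$ or $\mathbb P(J>k)<\varepsilon$ contribute at most $n+\varepsilon Cm+O(1)$ to $\sum_k\mathbb P(K>k)$. Step 2 applies to all other indices, so $\mathbb G/m\to\frac14\mathbb E[\xi]$. Dividing the two limits completes the proof. ∎

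## C Proof of the Exact Threshold (Theorem 4) and Proposition 2

Let $\rho=1-\delta$, $p_0=a$ and $p_1=1-b$, so that $\beta=p_1-p_0$. Let $P_{ij}$ be the transition probabilities, and put $f_1(u)=u$ and $f_0(u)=1-u$. If $\beta=0$, a single type with independent stopping suffices, so we assume $\beta\ne0$ for Theorem 4.

**Step 1: Reduce to inequalities between measures.** Suppose a memoryless system has the given law. For a word $h$ of length $k$ ending in $i$, let $\nu_h$ be the law of $U$ given $A_{1:k}=h$ and $K>k$. Its mean is the conditional probability of a yes at the next job. Stopping can only remove mass. Hence
$$
\int u\,d\nu_h=p_i,\qquad\rho P_{ij}\,\nu_{hj}\le f_j\,\nu_h.\tag{8}
$$

Conversely, suppose probability measures $\nu_0,\nu_1$ have means $p_0,p_1$ and satisfy
$$
\rho P_{ij}\,\nu_j\le f_j\,\nu_i\qquad\text{for all }i,j\in\{0,1\}.\tag{9}
$$
Draw $U$ from the mixture $\nu_\varnothing$ of $\nu_0$ and $\nu_1$ with the stationary weights. By averaging, (9) also holds for $i=\varnothing$, where $P_{\varnothing j}$ is the stationary probability of $j$. After a transition from $i$ to $j$, let the panel continue with probability equal to the density, at $U$, of the left side of (9) with respect to the right side.

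Write $P(h)$ for the probability of a word under the chain. Induction gives
$$
\mathbb P(U\in du,\,A_{1:k}=h,\,K>k)=\rho^kP(h)\,\nu_{h_k}(du).
$$
The mean conditions then give $\mathbb P(A_{1:k}=h,K\ge k)=\rho^{k-1}P(h)$. The observed law is therefore $\mathsf M(a,b,\delta)$.

**Step 2: Use a long run of zeros.** This step applies to a chain of any order $L$, with $\nu_h$ defined as before. Put $u_+=\delta+\rho p_{0^L}$ and $\varphi(u)=(u_+-u)_+$.

Fix a state $z$. The probability of observing $0^nz$ and continuing is a positive constant times $(1-u_+)^n$ for $n\ge L$. Types above $u_++\varepsilon$ contribute at most $(1-u_+-\varepsilon)_+^n$ to this probability. Their posterior mass therefore vanishes for every $\varepsilon>0$, and
$$
\int\varphi\,d\nu_{0^nz}\longrightarrow u_+-p_z.
$$
In particular, $u_+\ge p_z$.

Let $T_{z'}$ be the hitting time of a state $z'$, and consider the words $v$ that lead from $z$ to a first visit to $z'$. The events of observing $0^nzv$ and continuing are disjoint. Since $\varphi\ge0$ and $\varphi(u)\ge u_+-u$,
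$$
\int\varphi\,d\nu_{0^nz}\ge\sum_v\rho^{|v|}P(v\mid z)\int\varphi\,d\nu_{0^nzv}\ge\mathbb E_z[\rho^{T_{z'}}]\,(u_+-p_{z'}).
$$
Letting $n\to\infty$ yields
$$
u_+-p_z\ge\mathbb E_z[\rho^{T_{z'}}]\,(u_+-p_{z'}).\tag{10}
$$

We have $\mathbb E_z[\rho^{T_{z'}}]\ge1-\delta t$. Taking $z=0^L$ in (10) gives $u_+-p_{z'}\le\delta/(1-\delta t)$. For general $z$, (10) gives $p_z-p_{z'}\le\delta t\,(u_+-p_{z'})$. Together these prove Proposition 2.

**Step 3: Settle the case $\beta>0$.** Here $u_+=\delta+\rho a$. Put $u_-=\rho p_1$. Since $\mathbb E_1[\rho^{T_0}]=\rho b/(1-u_-)$, inequality (10) and its counterpart with 0 and 1 exchanged give
$$
\rho b\,(u_+-p_0)\le(1-u_-)(u_+-p_1),\qquad\rho a\,(p_1-u_-)\le u_+(p_0-u_-).\tag{11}
$$
Substitute $u_+-p_0=\delta(b+\beta)$ and $1-u_-=\delta+\rho b$. The first inequality becomes $\rho\beta(\delta+b)\le\delta^2b$. By symmetry, the second becomes $\rho\beta(\delta+a)\le\delta^2a$. Together they are equivalent to (7), which proves necessity.

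Conversely, (11) implies $u_-<p_0<p_1<u_+$. Let $\nu_i$ be the law on $\{u_-,u_+\}$ with mean $p_i$. We check (9).

- The cases $ij=11$ and $ij=00$ say that $u\ge u_-$ and $u\le u_+$.
- The case $ij=01$ at $u_+$ is the second inequality in (11).
- The case $ij=01$ at $u_-$ holds because $\rho a\le u_-$ and $\nu_1\{u_-\}\le\nu_0\{u_-\}$.
- The case $ij=10$ is symmetric.

**Step 4: Prove sufficiency for $\beta<0$.** Put $\gamma=-\beta$, $s_a=\sqrt{\gamma/a}$ and $s_b=\sqrt{\gamma/b}$. Both $s_a$ and $s_b$ lie in $(0,1)$. Now set
$$
u_-=a(1-s_a),\qquad u_+=1-b(1-s_b).
$$
Then $u_-<p_1<p_0<u_+$. The laws $\nu_i$ on these two points with means $p_i$ satisfy
$$
\nu_1\{u_+\}=(1-s_a)\,\nu_0\{u_+\},\qquad\nu_0\{u_-\}=(1-s_b)\,\nu_1\{u_-\}.
$$
We again check (9).

- The case $ij=01$ at $u_-$ is exactly $\rho\le(1-s_a)(1-s_b)$, which is (7).
- The case $ij=01$ at $u_+$ holds because $\rho a(1-s_a)\le u_+$.
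- The case $ij=11$ holds because $\rho p_1\le(1-s_a)a=u_-$.
- The cases $ij=10$ and $ij=00$ are symmetric.

**Step 5: Prove necessity for $\beta<0$.** Apply (8) along the alternating sequence $0101\cdots$. Average the first $n$ measures whose words end in 0, and separately the first $n$ whose words end in 1. Pass to a weakly convergent subsequence. The boundary terms have mass $O(1/n)$, so the limits $\nu_0,\nu_1$ have means $p_0,p_1$ and satisfy
$$
\rho a\,\nu_1\le u\,\nu_0,\qquad\rho b\,\nu_0\le(1-u)\,\nu_1.
$$

These inequalities place the pair of densities of $(\nu_0,\nu_1)$ with respect to $\nu_0+\nu_1$ in the cone spanned by $(\rho a,u)$ and $(1-u,\rho b)$. Expand the pair in these two vectors, using only the first where they are parallel. The coefficients are measurable, nonnegative and bounded by $1/(\rho a)$ and $1/(\rho b)$. We obtain finite measures $\eta_-,\eta_+\ge0$ with
$$
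\nu_0=\rho a\,\eta_-+(1-u)\,\eta_+,\qquad\nu_1=u\,\eta_-+\rho b\,\eta_+.
$$
Let $n_\pm$ be their masses. Let $x_\pm$ and $\sigma_\pm^2$ be the means and variances of their normalizations, taken to be zero for a zero measure.

Equality of the masses of $\nu_0$ and $\nu_1$ gives
$$
\chi:=n_-(x_--\rho a)=n_+(1-\rho b-x_+).
$$
The difference of their means gives
$$
-\gamma=\chi\,(x_--x_+)+n_-\sigma_-^2+n_+\sigma_+^2.
$$
Hence $\chi(x_+-x_-)>0$, and so $n_\pm>0$. The identities $\int(u-p_0)\,d\nu_0=0$ and $\int(p_1-u)\,d\nu_1=0$, after dropping the variance terms, give
$$
\rho a\,n_-(p_0-x_-)\le n_+(1-x_+)(x_+-p_0),\tag{12}
$$
$$
\rho b\,n_+(x_+-p_1)\le n_-\,x_-(p_1-x_-).\tag{13}
$$

Suppose $x_-\ge p_0=a$. Then $\chi>0$, so $x_+>x_-\ge p_0>p_1$, which contradicts (13). Thus $x_-<p_0$. Now (12) gives $x_+>p_0$, and (13) gives $x_-<p_1$. All sides of (12) and (13) are therefore positive.

Multiply the two inequalities and put $y=p_0-x_-$ and $y'=x_+-p_1$. We obtain
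$$
\rho^2\le\Big(1-\frac ya\Big)\Big(1-\frac\gamma y\Big)\cdot\Big(1-\frac{y'}b\Big)\Big(1-\frac\gamma{y'}\Big)\le(1-s_a)^2(1-s_b)^2,
$$
where the last step uses $y/a+\gamma/y\ge2s_a$ and $y'/b+\gamma/y'\ge2s_b$. This is (7). ∎
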